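# The Rank Exponent of SUDA–Muon: Sharp Separations Between Communication Backbones

Claude

*Autonomous unpublished manuscript*

## Abstract

SUDA–Muon treats ED/D², EXTRA and gradient tracking as interchangeable communication backbones. For all of them, its convergence bound has a network term linear in the matrix dimension $r=\min\{m,n\}$. We determine the true exponent of $r$. Fix a mixing rate $\lambda$ and a polynomial backbone that is stable at that rate. With exact gradients, the best constant stepsize and momentum, and sufficiently small $\epsilon$, the worst-case iteration complexity over undirected networks of mixing rate at most $\lambda$ is $r^{\kappa+o(1)}L\Delta/\epsilon^2$. The exponent $\kappa\in[0,1/2)$ is given by an explicit problem in the complex plane. It vanishes exactly when the backbone is stable on the whole open unit disk, which is the condition for stability on all *directed* doubly stochastic networks. Gradient tracking meets this condition and loses at most a factor $O(\log^3 r)$. ED/D² and EXTRA have $\kappa>0$ for every $\lambda$, and $\kappa=\frac12-(\frac{3\sqrt6}{8}+o(1))\sqrt{1-\lambda}$ as $\lambda\to1$. Our extremal networks have $r^{O(r)}$ nodes, but lazy hypercubes with fewer than $r$ nodes already give exponents arbitrarily close to $1/2$.

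## 1 Introduction

In decentralized learning, $N$ agents minimize a common objective while exchanging messages only with their neighbors. For matrix parameters the problem is

$$\min_{X\in\mathbb R^{m\times n}} f(X)\triangleq\frac1N\sum_{i=1}^N f_i(X), \tag{1}$$

where agent $i$ holds $f_i$ and messages are combined by a symmetric, doubly stochastic matrix $W$. Consensus schemes are usually analyzed by diagonalizing $W$, which loses nothing in the Frobenius norm. Muon [2] steps along a polar factor, so its natural norms are the operator and nuclear norms. Passing between these norms costs powers of $r\triangleq\min\{m,n\}$.

Zhang, Kong, Geng and Huang [1] place Muon inside the SUDA primal–dual template [3]. They conclude that the ED/D², EXTRA and gradient-tracking (ATC-GT) backbones differ only in the constants of lower-order terms. For every backbone, the network coefficient of the stepsize in their Proposition 4 is linear in $r$. He et al. [4] have since removed such dimension factors for DeMuon, which has no dual variable. Three questions remain:

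- **Q1:** For a given backbone, how far can the factor $r$ be reduced?
- **Q2:** Are the backbones still interchangeable once the dimension is counted?
- **Q3:** Can a difference occur on a standard network with fewer than $r$ nodes?

The eigenvalues of $W$ are real, but in the operator norm a large undirected network can behave as if it had complex ones. We identify these complex values and show that a backbone resonates when it is unstable at them. This gives the following results.

- **C1:** For every polynomial backbone and every fixed mixing rate at which it is stable, we find an exponent $\kappa<1/2$ such that the tuned worst-case complexity grows as $r^{\kappa+o(1)}$ (Proposition 1). The upper bound also covers noisy gradients (Proposition 2). This settles Q1 up to $r^{o(1)}$.
- **C2:** We characterize the backbones with $\kappa=0$. ATC-GT is one of them. ED/D² and EXTRA are not, and their exponents tend to $1/2$ as the spectral gap closes (Proposition 3). The answer to Q2 is therefore no.
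- **C3:** On sufficiently lazy hypercubes with $r=4N+1$, ED/D² and EXTRA lose a factor $N^{1/2-\eta}$ for any fixed $\eta>0$, while ATC-GT loses $O(\log^6N)$. ED/D² loses a power of $N$ even with uniform weights (Proposition 4). The answer to Q3 is yes.

All lower bounds concern the algorithm of [1] with constant stepsize and momentum, exact polar factors and exact gradients. They hold for sufficiently small target accuracy, on nonconvex objectives that may depend on the tuning.

## 2 Related Work

### 2.1 Lower Bounds for Muon in Centralized Training

The dimension dependence caused by gradient noise is studied in [5, 6]. Zhang and Lin [7] prove a dimension-dependent lower bound for row-normalized Muon by building an objective around a prescribed trajectory. We use that general technique too. Prescribed rotating trajectories also appear in the heavy-ball counterexamples of [8]. These works involve no network.

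### 2.2 Decentralized Optimization and Distributed Muon

EXTRA [9] and exact diffusion/D² [10, 11] are unified with gradient tracking in [3]. The Euclidean network bounds obtained there are no worse for ED/D² than for gradient tracking. The results closest to ours are the upper bounds in [1, 4]. The stepsize coefficient in [4] is $O((1+\ln N)^2/(1-\lambda)^2)$. Proposition 4 shows that no bound of this form holds for the ED/D² or EXTRA backbone.

Primal–dual and second-order consensus dynamics can be unstable on directed graphs [12, 13]. Hansson and Tegling [14] avoid this by factoring the dynamics into first-order steps, a structure that ATC-GT shares. We show that in Muon's geometry this directed instability has a cost on undirected graphs, and we compute that cost.

### 2.3 Markov Operators on $L_p$

The sharp sector containing the $L_p$ numerical range of a symmetric Markov generator is due to Liskevich and Perelmuter [15]; see also [16]. Kriegler [17] treats the noncommutative case, and [18] studies $L_p$ spectral gaps. Step 1 of our Lemma 3 follows the reduction to pairs of points used in [16, 17]. We add the spectral-gap constraint and prove that the resulting region is sharp.

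Our examples draw on the elliptic $L_p$ spectra of trees [19], on truncated exponentials as Toeplitz pseudo-eigenvectors [20], and on the uniform mixing of the quantum walk on the hypercube [21]. The proofs below do not rely on results from these papers.

## 3 Problem Formulation and Algorithm

### 3.1 Problem Setup

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. A bold symbol $\mathbf X=(X_1,\dots,X_N)$ is a stack of matrices with mean $\bar X$. An $N\times N$ matrix acts on the node index. Let $J=\frac1N\mathbf 1\mathbf 1^\top$.

For $\lambda\in(0,1)$, let $\mathcal W_\lambda$ be the set of symmetric, nonnegative, doubly stochastic matrices of any size with $\|W-J\|\le\lambda$. For a reduced SVD $H=U\Sigma V^\top$, set $\operatorname{msgn}(H)=UV^\top$, with $\operatorname{msgn}(0)=0$.

### 3.2 Algorithm Description

A *backbone* is a triple of real polynomials $(a,b,c)$ with $a(1)=c(1)=1$ and $b(1)=0$. Put $B=b(W)^{1/2}$. Let $G_i^k$ be the gradient returned to agent $i$ at $X_i^k$. Given $\alpha>0$ and $\beta\in[0,1)$, SUDA–Muon [1] iterates

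$$
\begin{aligned}
\mathbf M^{k+1}&=\beta\mathbf M^k+(1-\beta)\mathbf G^k, &
\mathbf H^{k+1}&=W(\mathbf H^k+\mathbf M^{k+1}-\mathbf M^k),\\
\mathbf X^{k+1}&=a(W)\big(c(W)\mathbf X^k-\alpha\mathbf S^{k+1}\big)-B\mathbf Y^k, &
\mathbf Y^{k+1}&=\mathbf Y^k+B\mathbf X^{k+1},
\end{aligned}\tag{2}
$$

where $S_i^k=\operatorname{msgn}(H_i^k)$. We start from $\mathbf X^0=\mathbf Y^0=0$ and $\mathbf H^0=\mathbf M^0=\mathbf G^0$.

Eliminating $\mathbf Y$, with the conventions $\mathbf X^{-1}=\mathbf S^0=0$, gives

$$\mathbf X^{k+1}-(1+ac-b)(W)\mathbf X^k+(ac)(W)\mathbf X^{k-1}=-\alpha\,a(W)(\mathbf S^{k+1}-\mathbf S^k). \tag{3}$$

Averaging gives $\bar X^{k+1}=\bar X^k-\alpha\bar S^{k+1}$ and $\bar H^k=\bar M^k$. For complex $w$, define

$$\chi(z,w)\triangleq z^2-(1+ac-b)(w)\,z+(ac)(w),\qquad \gamma(w)\triangleq\max\{|z|:\chi(z,w)=0\}.$$

The function $\gamma$ is continuous. Also $\chi(1,w)=b(w)$ and $\chi(z,1)=(z-1)^2$. The backbones of [1] are:

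| Backbone | $a=c$ | $b$ | $\chi(z,w)$ |
|---|---|---|---|
| ED/D² | $w$ | $1-w^2$ | $z^2-2w^2z+w^2$ |
| EXTRA | $v=(1+w)/2$ | $1-v$ | $z^2-(v^2+v)z+v^2$ |
| ATC-GT | $w$ | $(1-w)^2$ | $(z-w)^2$ |

For EXTRA, [1] prints a square root in the formula for $B^2$. We omit it because Assumption 1 of [1] requires $B^2$ to be a polynomial in $W$.

### 3.3 Assumptions

**Assumption 1 (Network and stability).** $W\in\mathcal W_\lambda$ for some $\lambda<1$, and $\gamma(w)<1$ at every eigenvalue $w\ne1$ of $W$.

This is the stability condition of [1], and it implies $b(W)\succeq0$. We call a backbone *$\lambda$-stable* if $\gamma<1$ on $[-\lambda,\lambda]$. For real $w$, the inequality $\gamma(w)<1$ is equivalent to $|\chi(0,w)|<1$ and $\chi(\pm1,w)>0$. Hence the three backbones above are $\lambda$-stable for every $\lambda<1$.

**Assumption 2 (Smoothness and initial gap).** For all $i,X,Y$, we have $\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L\|X-Y\|$ and $f_i(0)-\inf f_i\le\Delta$.

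Bounding each local gap is more restrictive than in [1]. It controls the initial heterogeneity through $\|\nabla f_i(0)\|_*\le\sqrt{2L\Delta}$, and our hard instances satisfy it.

**Assumption 3 (Oracle).** Given the past, the errors $G_i^k-\nabla f_i(X_i^k)$ are independent across nodes, have mean zero, and have mean squared Frobenius norm at most $\sigma^2$.

Except in Proposition 2, we take $\sigma=0$. The tuned complexities are

$$K_W\triangleq\inf_{\alpha,\beta}\ \sup_{(f_i)}\ \min\{k:\|\nabla f(\bar X^k)\|_*\le\epsilon\},\qquad K_\lambda\triangleq\sup_{W\in\mathcal W_\lambda}K_W,$$

where $(f_i)$ ranges over the instances satisfying Assumption 2. The tuning may depend on $W$ and on all problem parameters.

## 4 Theoretical Analysis and Structural Consequences

### 4.1 Statement of Main Results

Fix $\lambda\in(0,1)$. Call a finite family $(t_j,s_j)$ with $t_j\ge0$ and $s_j\in\mathbb R$ *admissible* if

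$$\sum_jt_j\le\lambda,\qquad\sum_jt_j\cosh s_j\le1 .$$

For $\delta\in[0,1)$, define

$$\Omega_\delta\triangleq\text{closure of }\Big\{\sum_jt_j\cosh(\delta s_j+\mathrm i\theta_j):\ (t_j,s_j)\text{ admissible},\ \theta_j\in\mathbb R\Big\}. \tag{4}$$

As $\delta$ increases, these sets grow from the segment $[-\lambda,\lambda]$ to the open unit disk. The *rank exponent* of a $\lambda$-stable backbone records when they first meet its unstable set:

$$\delta_*\triangleq\sup\{\delta\in[0,1):\gamma<1\text{ on }\Omega_\delta\},\qquad\kappa\triangleq\frac{1-\delta_*}{2}. \tag{5}$$

**Proposition 1 (Exact rank exponent).** *Fix $\lambda\in(0,1)$, a $\lambda$-stable backbone and $\eta>0$. There is a constant $C$, depending only on these, such that for all $m,n$,*

$$C^{-1}r^{\kappa-\eta}\,\frac{L\Delta}{\epsilon^2}\ \le\ K_\lambda\ \le\ C\,r^{\kappa+\eta}\,\frac{L\Delta}{\epsilon^2}.$$

*The upper bound holds whenever $L\Delta/\epsilon^2\ge1$. The lower bound holds once $L\Delta/\epsilon^2$ exceeds a threshold depending on the backbone, $\lambda$, $\eta$ and $r$.*

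The proof has three parts. Outside $\Omega_\delta$, the resolvent of every $W\in\mathcal W_\lambda$ is bounded in a Schatten norm. Inside $\Omega_\delta$, some $W\in\mathcal W_\lambda$ has large approximate eigenvectors. Finally, a smooth objective can force the polar factors to excite those vectors.

### 4.2 Basic Properties of the Regions $\Omega_\delta$

**Lemma 1 (Geometry).** *Let $0\le\delta'<\delta<1$.*

1. *$\Omega_\delta$ is compact and convex and contains $[-\lambda,\lambda]$. It lies within distance $2\delta$ of that segment, and in the disk $|w|\le\lambda^{1-\delta}$.*
2. *The union of the sets $\Omega_\delta$ is the open unit disk.*
3. *$\Omega_{\delta'}\subset\operatorname{int}\Omega_\delta$.*

*Proof.* Since $\cosh$ is even, we may take $s_j\ge0$.

**Part 1.** Convexity follows by merging families with scaled weights. Taking $s_j=0$ gives the segment. The distance bound follows from

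$$|\cosh(\delta s+\mathrm i\theta)-\cos\theta|\le e^{\delta s}-1\le2\delta\cosh s .$$

The modulus bound follows from $|\cosh(\delta s+\mathrm i\theta)|\le(\cosh s)^\delta$ and Hölder's inequality.

**Part 2.** Let $\mathcal E(x)$ be the filled ellipse bounded by $\theta\mapsto\cosh(x+\mathrm i\theta)$. Its semi-axes are $\cosh x$ and $\sinh x$. Splitting weights shows that $\sum_jt_j\mathcal E(\delta s_j)\subset\Omega_\delta$ for every admissible family. Thus $\Omega_\delta$ contains the disk of radius $\sinh(\delta s)/\cosh s$ whenever $\cosh s\ge1/\lambda$. Let $\delta\to1$ and then $s\to\infty$.

**Part 3.** Put $u=\delta'/\delta$, and define $v>0$ by $e^{-v}=u+(1-u)\lambda$. If $(t_j,s_j)$ is admissible, then so is $(t_j,us_j+v)$, because

$$\cosh(us+v)\le e^v(u\cosh s+1-u).$$

Comparing semi-axes gives $\mathcal E(\delta's+\delta v)\supset\cosh(\delta v)\,\mathcal E(\delta's)$. Hence $\Omega_\delta\supset\cosh(\delta v)\,\Omega_{\delta'}$. The claim follows because $\Omega_\delta$ is convex and has $0$ in its interior. ∎

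Call $w\in\mathbb C$ *resonant* if $a(w)\ne0$ and $\chi(z,w)=0$ for some $z\ne1$ with $|z|=1$.

**Lemma 2 (Existence of resonances).** *For a $\lambda$-stable backbone and $\delta_*<\delta<1$, the set $\operatorname{int}\Omega_\delta\setminus[-\lambda,\lambda]$ contains a resonant point.*

*Proof.* Take $\delta'\in(\delta_*,\delta)$. The convex set $\Omega_{\delta'}$ contains $0$, where $\gamma<1$, and a point where $\gamma\ge1$. So $\chi(z_0,w_0)=0$ for some $|z_0|=1$ and some $w_0\in\Omega_{\delta'}\subset\operatorname{int}\Omega_\delta$.

The polynomial $\chi(z_0,\cdot)$ is nonzero at $0$. By Hurwitz's theorem, $\chi(z,\cdot)$ has a zero $w\in\operatorname{int}\Omega_\delta$ for every $z$ on the unit circle near $z_0$. Only finitely many $z$ equal $1$ or can give $a(w)=0$. Choose any other. Since $\gamma(w)\ge1$, we have $w\notin[-\lambda,\lambda]$. ∎

### 4.3 Proof Ingredients and Main Proofs

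#### Resolvent and Backbone Analysis

For a stack of complex matrices, put $\|\mathbf X\|_p=(\frac1N\sum_i\|X_i\|_{S_p}^p)^{1/p}$, where $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values.

**Lemma 3 (A dimension-free resolvent bound).** *Let $0<\delta<1$, $p=2/(1-\delta)$, $W\in\mathcal W_\lambda$ and $\operatorname{dist}(w,\Omega_\delta)\ge D>0$. If $\bar X=0$, then*

$$\|(W-w)\mathbf X\|_p\ge\min\{D/2,\sqrt{\lambda D^3/2}\}\,\|\mathbf X\|_p .$$

*Proof.* Normalize $\|\mathbf X\|_p=1$. Put $\mathbf V=(W-w)\mathbf X$ and $y=\|\mathbf V\|_p$.

**Step 1: reduction to pairs of singular values.** Write reduced SVDs $X_i=\sum_{\mu\in\mathcal I_i}x_\mu u_\mu v_\mu^*$, with disjoint index sets $\mathcal I_i$. Set

$$Z_i=\sum_{\mu\in\mathcal I_i}x_\mu^{p-1}u_\mu v_\mu^*,\qquad w'=\frac1N\sum_{i,j}W_{ij}\operatorname{tr}(Z_i^*X_j).$$

Since $\frac1N\sum_i\operatorname{tr}(Z_i^*X_i)=1$, Hölder's inequality gives $|w'-w|\le y$.

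For $\mu\in\mathcal I_i$ and $\nu\in\mathcal I_j$, let

$$R_{\mu\nu}=\frac{W_{ij}}N(u_\mu^*u_\nu)(v_\nu^*v_\mu)=|R_{\mu\nu}|e^{\mathrm i\theta_{\mu\nu}}.$$

The matrix $R$ is Hermitian, and

$$|R_{\mu\nu}|\le\frac{W_{ij}}{2N}\big(|u_\mu^*u_\nu|^2+|v_\mu^*v_\nu|^2\big). \tag{6}$$

By Bessel's inequality, $\sum_\nu|R_{\mu\nu}|\le1/N$. Put $t_{\mu\nu}=|R_{\mu\nu}|(x_\mu x_\nu)^{p/2}$ and $s_{\mu\nu}=\frac p2\ln(x_\mu/x_\nu)$. Using $p/2-1=\delta p/2$ and symmetrizing in $\mu,\nu$, we obtain

$$w'=\sum_{\mu,\nu}t_{\mu\nu}\cosh(\delta s_{\mu\nu}+\mathrm i\theta_{\mu\nu}),\qquad
\sum_{\mu,\nu}t_{\mu\nu}\cosh s_{\mu\nu}=\sum_{\mu,\nu}|R_{\mu\nu}|\frac{x_\mu^p+x_\nu^p}2\le1 .$$

In particular $|w'|\le1$. It remains to bound $\sum t_{\mu\nu}$.

**Step 2: use of the spectral gap.** Let $F_i=(X_iX_i^*)^{p/4}$. Then $\frac1N\sum_i\|F_i\|_F^2=1$, so

$$\frac1N\sum_{i,j}W_{ij}\operatorname{tr}(F_iF_j)\le\lambda+\|\bar F\|_F^2 .$$

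For any vector $u$, the stack $(u^*X_i)_i$ has mean zero. On mean-zero stacks, $W$ is self-adjoint with spectrum in $[-\lambda,\lambda]\subset\Omega_\delta$. Therefore

$$\sum_i\|u^*X_i\|_2^2\le D^{-2}\sum_i\|u^*V_i\|_2^2 .$$

Combine this with $2(x_\mu x_\nu)^{p/2}\le x_\mu^2x_\nu^{p-2}+x_\mu^{p-2}x_\nu^2$ and Hölder's inequality:

$$
\begin{aligned}
\|\bar F\|_F^2&=\frac1{N^2}\sum_{\mu,\nu}|u_\mu^*u_\nu|^2(x_\mu x_\nu)^{p/2}\le\frac1{N^2}\sum_{i,\nu}x_\nu^{p-2}\|u_\nu^*X_i\|_2^2\\
&\le\frac1{D^2N^2}\sum_{i,j}\operatorname{tr}\big(V_iV_i^*(X_jX_j^*)^{p/2-1}\big)
\le\frac1{D^2N^2}\sum_{i,j}\|V_i\|_{S_p}^2\|X_j\|_{S_p}^{p-2}\le\frac{y^2}{D^2}.
\end{aligned}
$$

The same argument applies to $(X_i^*X_i)^{p/4}$. By (6), $\sum t_{\mu\nu}\le\lambda+y^2/D^2$.

**Step 3: conclusion.** Multiplying the weights by $\lambda/(\lambda+y^2/D^2)$ makes the family admissible. This moves $w'$ by at most $y^2/(\lambda D^2)$. Hence $D\le y+y^2/(\lambda D^2)$, and one of the two terms on the right is at least $D/2$. ∎

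Define the *gain* $\Gamma_W$ as the supremum of $(\frac1N\sum_i\|X_i^k-\bar X^k\|^2)^{1/2}$ over all $k$ and all solutions of (3) with $\alpha=1$ and inputs $\|S_i^j\|\le1$.

For either the operator or the nuclear norm, equip stacks with the root mean square over nodes. Then $W^j-J$ has norm at most $2$ by convexity, and at most $\sqrt r\lambda^j$ by comparison with the Frobenius norm. Splitting the sums at $j=\ln r/(2(1-\lambda))$ gives

$$\sum_{j\ge1}\min\{2,\sqrt r\lambda^j\}\le\tau\triangleq\frac{1+\ln r}{1-\lambda},\qquad\sum_{j\ge1}j\min\{2,\sqrt r\lambda^j\}=O(\tau^2). \tag{7}$$

**Lemma 4 (Backbone gain).** *For a $\lambda$-stable backbone and $0<\delta<\delta_*$, every $W\in\mathcal W_\lambda$ satisfies $\Gamma_W\le Cr^{(1-\delta)/2}$, where $C$ depends only on the backbone, $\lambda$ and $\delta$. For ATC-GT, $\Gamma_W=O(\tau^2)$ with an absolute constant.*

*Proof.* By (3), $\mathbf X^k=-\alpha\sum_{j<k}h_j(W)\mathbf S^{k-j}$, where the polynomials $h_j$ are defined by

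$$\sum_{j\ge0}h_j(w)x^j=\frac{a(w)(1-x)}{x^2\chi(1/x,w)} .$$

By compactness, there are $D>0$ and $\gamma_0<1$ such that $\gamma<\gamma_0$ on the closed $D$-neighborhood of $\Omega_\delta$. Cauchy's estimate on $|x|=1/\gamma_0$ gives $|h_j|\le C\gamma_0^j$ on that neighborhood.

On mean-zero stacks, $h_j(W)=\frac1{2\pi\mathrm i}\oint h_j(w)(w-W)^{-1}dw$, with the integral taken over the boundary of the neighborhood. With $p=2/(1-\delta)$, Lemma 3 yields

$$\|h_j(W)(I-J)\mathbf S\|_p\le C'\gamma_0^j\,\|(I-J)\mathbf S\|_p\le2C'\gamma_0^j\,r^{1/p}.$$

Since $p>2$, the norm $\|\cdot\|_p$ dominates the root mean square operator norm. Summing over $j$ proves the first claim.

For ATC-GT, $h_j(w)=(j+1)w^{j+1}-jw^j$, and (7) applies. ∎

#### The Upper Bound

**Proposition 2 (Stationarity in terms of the gain).** *Under Assumptions 1–3, with $\vartheta=1-\beta$,*

$$
\begin{aligned}
\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar X^k)\|_*\le{}&\frac{\Delta}{\alpha K}+\frac{2L\alpha}{\vartheta}+2\sigma\sqrt{\frac rN}\Big(\sqrt\vartheta+\frac1{\vartheta K}\Big)\\
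&+6\tau(1+\Gamma_W)L\alpha+\frac{3\tau\sqrt{L\Delta}}K+\frac{2\sigma\sqrt r}{1-\lambda}\Big(2\vartheta+\frac1K\Big).
\end{aligned}\tag{8}
$$

*In particular, $K_W\le72\,\tau(1+\Gamma_W)L\Delta/\epsilon^2$ whenever $\epsilon^2\le L\Delta$.*

*Proof.* **Step 1: descent.** Norm duality gives $\langle G,\operatorname{msgn}H\rangle\ge\|G\|_*-2\|G-H\|_*$. As in [1, Proposition 2], smoothness and telescoping then yield

$$\frac1K\sum_{k<K}\|\nabla f(\bar X^k)\|_*\le\frac\Delta{\alpha K}+\frac{L\alpha}2+\frac2{NK}\sum_{k<K}\sum_i\|\nabla f(\bar X^k)-H_i^{k+1}\|_* .$$

**Step 2: the mean of the tracker.** We have $\mathbf M^{k+1}=\sum_{j\ge0}\vartheta\beta^j\mathbf G^{\max\{k-j,0\}}$. The mean of the true local gradients at lag $j$ is within $L\alpha(\Gamma_W+j)$ of $\nabla f(\bar X^k)$. Noise terms at different nodes or times are uncorrelated. Hence

$$\mathbb E\|\bar H^{k+1}-\nabla f(\bar X^k)\|_*\le L\alpha(\Gamma_W+1/\vartheta)+\sigma\sqrt{r/N}\,(\sqrt\vartheta+\beta^k).$$

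**Step 3: its disagreement.** Unrolling (2) gives

$$(I-J)\mathbf H^{k+1}=(W^{k+1}-J)\mathbf G^0+\sum_{j=1}^k(W^{k+1-j}-J)(\mathbf M^{j+1}-\mathbf M^j).$$

The noiseless part of $\mathbf M^{j+1}-\mathbf M^j$ is a convex combination of one-step gradient differences and zeros. Its root mean square nuclear norm is thus at most $L\alpha(1+2\Gamma_W)$. The noise part is $\vartheta$ times the difference between the current noise and a convex combination of past noises. Its root mean square Frobenius norm, over nodes and randomness, is at most $2\vartheta\sigma$.

Apply (7) to the noiseless terms and $\|W^j-J\|\le\lambda^j$ to the noise terms. Averaged over $i$ and $k<K$, the quantity $\mathbb E\|H_i^{k+1}-\bar H^{k+1}\|_*$ is at most

$$\tau\Big(\frac{\sqrt{2L\Delta}}K+L\alpha(1+2\Gamma_W)\Big)+\frac{\sigma\sqrt r}{1-\lambda}\Big(\frac1K+2\vartheta\Big).$$

Since $\tau\ge1$, these bounds give (8). For the last claim, take $\sigma=\beta=0$ and $\alpha=\epsilon/(24\tau(1+\Gamma_W)L)$. ∎

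#### Hard Objectives

**Lemma 5 (Two elementary instances).** *Let Assumption 1 hold, let $L\Delta\ge8\epsilon^2$, and fix $\alpha,\beta$.*

1. *Some instance requires more than $\Delta/(4\alpha\epsilon)$ iterations.*
2. *If $\alpha\ge4\pi\epsilon/L$, some instance has $\|\nabla f(\bar X^k)\|_*=2\epsilon$ for all $k$.*

*Consequently $K_W\ge L\Delta/(16\pi\epsilon^2)$.*

*Proof.* In both parts $f_i(X)=h(X_{11})$ for all $i$.

For the first, let $h'=-2\epsilon$ up to $\Delta/(4\epsilon)$. After that, let $h'$ rise with slope $L$ until it reaches $0$, and stay at $0$. The gap is $\Delta/2+2\epsilon^2/L\le\Delta$, and $|\bar X^k_{11}|\le\alpha k$.

For the second, choose an integer $j$ with $\alpha'=\alpha/j\in[4\pi\epsilon/L,8\pi\epsilon/L]$. Let $h(x)=-(\epsilon\alpha'/\pi)\sin(2\pi x/\alpha')$. Then $|h''|\le L$, the gap is at most $8\epsilon^2/L$, and $h'=-2\epsilon$ on $\alpha\mathbb Z$. By induction, $X_i^k=\alpha kE_{11}$, where $E_{11}$ is the first matrix unit. ∎

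A *$(\nu,\Gamma)$-certificate for $W$ at $w$* is a list $\phi_1,\dots,\phi_\nu\in\mathbb C^N$ such that $\|(W-w)\phi_l\|_\infty\le1$ for every $l$, and $\max_l|\phi_l(i)|\ge\Gamma$ for at least half of the nodes $i$.

**Lemma 6 (From certificates to lower bounds).** *Let $w$ be resonant. There is a constant $C$, depending only on the backbone and $w$, with the following property.*

*Let $W$ be invertible, satisfy Assumption 1, and have a $(\nu,\Gamma)$-certificate at $w$. Let $r\ge4\nu+1$, and let $L\Delta/\epsilon^2$ be sufficiently large in terms of these data. Then for every $\alpha\ge C\epsilon/(L\Gamma)$ and every $\beta$, some instance has $\|\nabla f(\bar X^k)\|_*>\epsilon$ for all $k\ge0$. Consequently*

$$K_W\ge\frac{\Gamma L\Delta}{4C\epsilon^2}.$$

The idea is to make half of the nodes circle around the network average, each in its assigned $2\times2$ block. We then place a slope at the center of the circle, where the node never queries it.

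*Proof.* Fix $z$ from the definition of resonance and put $\zeta=|z-1|$. By Lemma 5(2), we may assume $\alpha<4\pi\epsilon/L$. We may also assume that $\Gamma$ exceeds a constant $\Gamma_0$ of our choice, by taking $C\ge4\pi\Gamma_0$.

**Step 1: unimodular inputs with a large response.** Write

$$\chi(z,x)=(x-w)\chi_1(x),\qquad a(x)=a(w)+(x-w)a_1(x).$$

Let $C_1>0$ and $C_2$ be the sums of the absolute values of the coefficients of $\chi_1$ and $a_1$. The matrix $\chi(z,W)$ is invertible by Assumption 1 and $z\ne1$. Define

$$T=z(z-1)\,a(W)\,\chi(z,W)^{-1}.$$

For a certificate vector $\phi$, put $\psi=\chi(z,W)\phi/C_1$. Since $W$ is a contraction in $\ell_\infty$,

$$\|\psi\|_\infty\le1,\qquad|(T\psi)(i)|\ge\frac\zeta{C_1}\big(|a(w)||\phi(i)|-C_2\big).$$

Each $\psi$ is the midpoint of two vectors whose entries all have modulus one. At each node, one of the two has a response at least as large as that of $\psi$. Put $c_0=\zeta|a(w)|/(4C_1)$ and take $\Gamma_0$ large. We obtain unimodular vectors $\psi_1,\dots,\psi_{2\nu}$, a set $\mathcal N$ of at least $N/2$ nodes, and indices $l(i)$ such that

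$$|(T\psi_{l(i)})(i)|\ge2c_0\Gamma+1/\zeta\qquad(i\in\mathcal N).$$

**Step 2: the target trajectory.** Let $[x+\mathrm iy]=\begin{pmatrix}x&-y\\y&x\end{pmatrix}$. For $k\ge1$, set

$$S_i^k=\operatorname{diag}\big(-1,[z^k\psi_1(i)],\dots,[z^k\psi_{2\nu}(i)]\big),$$

padded with zeros to size $m\times n$. Let $\mathbf X^k$ solve (3) with these inputs. Then $(X_i^k)_{11}=\alpha k$. Read block $l$ through the map $\xi_l(X)=X_{2l,2l}+\mathrm iX_{2l+1,2l}$, which satisfies $|\xi_l(X)|\le\|X\|$.

For $k\ge1$, the vectors $(\xi_l(X_i^k))_i+\alpha z^kT\psi_l$ satisfy the homogeneous form of (3). Their mean-zero part tends to zero by Assumption 1. Also

$$\xi_l(\bar X^k)=-\alpha\bar\psi_l\,\frac{z^{k+1}-z}{z-1},$$

so their mean is $\alpha z\bar\psi_l/(z-1)$, of modulus at most $\alpha/\zeta$. The whole trajectory is proportional to $\alpha$. Hence there is $k_0$, independent of $\alpha$ and $\beta$, such that

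$$|\xi_{l(i)}(X_i^k)|\ge c_0\Gamma\alpha\quad(i\in\mathcal N,\ k\ge k_0),\qquad|\xi_l(\bar X^k)|\le2\alpha/\zeta\quad(\text{all }l,k). \tag{9}$$

**Step 3: a slope that the nodes do not see.** Fix a smooth $s:\mathbb R\to[0,1]$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$ and $|s'|\le2$. Fix a smooth $\omega:\mathbb C\to\mathbb R$ with $\omega(\xi)=\operatorname{Re}\xi$ for $|\xi|\le1$ and $\omega(\xi)=0$ for $|\xi|\ge2$. With $\ell=C_3\epsilon/L$ and $u=(X_{11}-\alpha k_0)/\ell$, define

$$g_i(X)=\epsilon\ell\Big(-10\int_0^u\big(1-s(v-1)\big)\,dv+4\cdot\mathbf 1_{\{i\in\mathcal N\}}\,s(u)\,\omega\big(\xi_{l(i)}(X)/\ell\big)\Big).$$

Its smoothness constant is at most an absolute constant times $\epsilon/\ell$. Choose $C_3\ge8\pi/\zeta$ so large that this is at most $L/2$. Moreover,

$$g_i(0)-\inf g_i=O(\epsilon\alpha k_0+\epsilon\ell)=O\big((k_0+C_3)\epsilon^2/L\big),$$

which is at most $\Delta/2$ when $L\Delta/\epsilon^2$ is large.

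Take $C\ge2C_3/c_0$, so that $c_0\Gamma\alpha\ge2\ell$. The second term of $g_i$ then has zero gradient at every $X_i^k$. For $k\le k_0$ this holds because $u\le0$, and for $k\ge k_0$ it follows from (9). Thus

$$\nabla g_i(X_i^k)=-\mu_kE_{11},\qquad\mu_k\ge0\text{ independent of }i. \tag{10}$$

At the averages, (9) gives $|\xi_l(\bar X^k)|\le\ell$. Let $g=\frac1N\sum_ig_i$. If $u\le1$ at $\bar X^k$, the derivative of $g$ along $E_{11}$ is at most $-10\epsilon+8\epsilon$. If $u\ge1$, its derivative along $\operatorname{diag}(0,I_{4\nu})$ is $4\epsilon|\mathcal N|/N\ge2\epsilon$. Both directions have operator norm one, so

$$\|\nabla g(\bar X^k)\|_*\ge2\epsilon\qquad\text{for all }k. \tag{11}$$

**Step 4: forcing the polar factors.** Define

$$\hat{\mathbf M}^k=\mathbf S^k+(W^{-1}-I)\sum_{j=1}^k\mathbf S^j\ \ (k\ge1),\qquad\hat{\mathbf M}^0=\hat{\mathbf M}^1,\qquad\hat{\mathbf G}^k=\frac{\hat{\mathbf M}^{k+1}-\beta\hat{\mathbf M}^k}{1-\beta}.$$

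Then $\hat{\mathbf G}^0=\hat{\mathbf M}^0=W^{-1}\mathbf S^1$, and $\hat{\mathbf M}^{k+1}-\hat{\mathbf M}^k=W^{-1}\mathbf S^{k+1}-\mathbf S^k$ for $k\ge1$. Feeding $\hat{\mathbf G}^k$ into the first line of (2) therefore produces $\mathbf H^k=\mathbf S^k$ for all $k\ge1$.

The sequence $\hat{\mathbf G}^k$ is bounded. Indeed, $W^{-1}-I$ annihilates the common entry $-1$, and the partial sums of $z^j$ are bounded.

Let $\varphi$ be a smooth cutoff that equals one near $0$ and is supported in $\|X\|_F\le\alpha/3$. Put

$$p_i(X)=\sum_{k\ge0}\varphi(X-X_i^k)\,\langle\hat G_i^k,X-X_i^k\rangle .$$

The supports are disjoint because $(X_i^k)_{11}=\alpha k$. So $p_i$ and its first two derivatives are bounded, and $\nabla p_i(X_i^k)=\hat G_i^k$.

Set $f_i=g_i+\varsigma p_i$. For small $\varsigma>0$, Assumption 2 holds, and (11) gives $\|\nabla f(\bar X^k)\|_*>\epsilon$ along the target trajectory.

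Suppose the algorithm has followed this trajectory through time $k$. By (10) and linearity,

$$H_i^{k+1}=\varsigma S_i^{k+1}-\mu_k'E_{11}\qquad\text{for some }\mu_k'\ge0 .$$

The polar factor of this matrix is $S_i^{k+1}$. By induction, the algorithm follows the trajectory forever.

For $\alpha<C\epsilon/(L\Gamma)$, Lemma 5(1) applies. Together the two cases give the bound on $K_W$. ∎

#### Hard Networks

**Lemma 7 (Realizing the region).** *Let $0<\delta<1$ and $w\in\operatorname{int}\Omega_\delta\setminus[-\lambda,\lambda]$. There is $c_1>0$ such that, for all large $\nu$, some invertible $W\in\mathcal W_\lambda$ on $\nu^{O(\nu)}$ nodes has a $(\nu,c_1\nu^{(1-\delta)/2})$-certificate at $w$.*

*Proof.* Constants in this proof depend only on $\lambda$, $\delta$ and $w$.

**Step 1: a discrete representation.** The point $w$ is interior to a triangle with vertices in $\Omega_\delta$. Approximate each vertex by a sum (4) in which both admissibility constraints are strict. For a large integer $M\ge2$, put $q=1+1/M$ and round the parameters to

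$$s_j=\tfrac12k_j\ln q,\qquad\theta_j=2\pi m_j/M,\qquad k_j\in\mathbb Z_{\ge0},\ m_j\in\mathbb Z .$$

The perturbed triangle still contains $w$. Taking a convex combination, we get a representation with parameters of this form:

$$w=\sum_jt_j\cosh(\delta s_j+\mathrm i\theta_j),\qquad\sum_jt_j<\lambda,\qquad\sum_jt_j\cosh s_j<1. \tag{12}$$

**Step 2: a layered network.** Fix a depth $R$, to be chosen below. For each level $\ell\in\{0,\dots,R\}$ and phase $x\in\mathbb Z_M$, create a cell of $M^\ell(M+1)^{R-\ell}$ nodes. The fraction of nodes at level $\ell$ lies between $(1-1/q)q^{-\ell}$ and $q^{-\ell}$.

Let the columns of $U$ be the indicators of the cells, scaled to unit length. Let $T_j$ be the matrix on cells with entry $1$ at $((\ell,x),(\ell+k_j,x+m_j))$ whenever $\ell+k_j\le R$, and zeros elsewhere. Define

$$P_0=\tfrac12\,U\sum_jt_j(T_j+T_j^\top)\,U^\top .$$

This matrix is symmetric and nonnegative, with $\|P_0\|\le\sum_jt_j<\lambda$. On functions that are constant on cells,

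$$(P_0g)(\ell,x)=\tfrac12\sum_jt_j\sum_\pm e^{\mp s_j}g(\ell\pm k_j,x\pm m_j), \tag{13}$$

where terms outside the range of levels are omitted. By (12), the vector $\mathbf d=\mathbf 1-P_0\mathbf 1$ is positive. It depends only on the level. Put

$$P=P_0+\frac{\mathbf d\mathbf d^\top}{\mathbf 1^\top\mathbf d}.$$

Then $P$ is symmetric and doubly stochastic. By rank-one interlacing, $\|P-J\|\le\|P_0\|<\lambda$.

**Step 3: an approximate eigenvector.** Let $\mathcal V$ be the space of functions $v(\ell)e^{-2\pi\mathrm ix/M}$. It is orthogonal to $\mathbf 1$ and $\mathbf d$. Hence $P=P_0$ on $\mathcal V$, and $P$ preserves $\mathcal V$. Take

$$g(\ell,x)=q^{(1-\delta)\ell/2}e^{-2\pi\mathrm ix/M}.$$

With $\bar k=\max_jk_j$, equations (12) and (13) give $Pg=wg$ on the levels $\bar k\le\ell\le R-\bar k$.

Write $(P-w)g=\psi_0+\psi_1$, where $\psi_0,\psi_1\in\mathcal V$ are supported on the first and last $\bar k$ levels respectively. In the $L^2$ norm of the uniform probability on nodes,

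$$\|\psi_0\|_\infty\le C,\qquad\|\psi_1\|_{L^2}\le Cq^{-\delta R/2}.$$

Since $w\notin[-\lambda,\lambda]$, the function $h=(P-w)^{-1}\psi_1\in\mathcal V$ obeys the same $L^2$ bound with a larger constant. Its modulus is constant on each level, so

$$|h(\ell,x)|\le C'q^{(\ell-\delta R)/2}=C'q^{-\delta(R-\ell)/2}|g(\ell,x)| .$$

These constants do not depend on $R$. Fix an integer $R_0\ge2\bar k$ with $C'q^{-\delta R_0/2}\le1/2$. Let $\ell_*$ be the largest integer with $(1-1/q)q^{-\ell_*}\ge1/\nu$, and choose $R=\ell_*+R_0$.

Then $\phi=g-h$ satisfies $\|(P-w)\phi\|_\infty\le C$. On level $\ell_*$, which holds at least a $1/\nu$ fraction of the nodes,

$$|\phi|\ge\tfrac12q^{(1-\delta)\ell_*/2}\ge c_2\nu^{(1-\delta)/2}$$

for a constant $c_2>0$. The network has $\nu^{O(1)}$ nodes.

**Step 4: reaching half of the nodes.** Let $W_0=P^{\otimes\nu}$, so that $\|W_0-J\|<\lambda$. Put $\phi_l(i_1,\dots,i_\nu)=\phi(i_l)$. Then $\|(W_0-w)\phi_l\|_\infty\le C$. A fraction at least $1-(1-1/\nu)^\nu>1/2$ of the nodes have some coordinate at level $\ell_*$.

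For sufficiently small $\varsigma>0$, the matrix $W=(1-\varsigma)W_0+\varsigma I$ is invertible, belongs to $\mathcal W_\lambda$, and satisfies $\|(W-w)\phi_l\|_\infty\le2C$. The vectors $\phi_l/(2C)$ form the certificate. ∎

#### Proof of Proposition 1

By Lemma 1(1) and continuity of $\gamma$, we have $\delta_*>0$. Choose $\delta\in(0,\delta_*)$ with $(1-\delta)/2\le\kappa+\eta/2$. Lemma 4 and Proposition 2 give the upper bound, since $\tau=O(r^{\eta/2})$.

For the lower bound, Lemma 5 suffices when $\kappa=0$ or $r$ is bounded. Otherwise choose $\delta\in(\delta_*,1)$ with $(1-\delta)/2\ge\kappa-\eta$. Lemma 2 supplies a resonant point. Apply Lemma 7 at that point with $\nu=\lfloor(r-1)/4\rfloor$, and then apply Lemma 6. ∎

**Remark 1.** Under the schedule $\alpha\asymp K^{-3/4}$, $1-\beta\asymp K^{-1/2}$ of [1], the backbone enters (8) only through the $K^{-3/4}$ term. At fixed $\lambda$, its coefficient improves from order $r$ to $r^{\kappa+o(1)}$. A smaller exponent in (8) would contradict Proposition 1 at $\sigma=\beta=0$. The leading stochastic term remains independent of the backbone, as [1] asserts.

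### 4.4 Modularity Boundary: Which Backbones Pay for Rank

**Proposition 3 (Values of the exponent).** *Consider a $\lambda$-stable backbone.*

1. *We have $0\le\kappa<1/2$. Moreover, $\kappa=0$ if and only if $\gamma(w)<1$ for all complex $|w|<1$.*
2. *ATC-GT has $\kappa=0$, and $K_\lambda=O\big((1+\ln r)^3(1-\lambda)^{-3}L\Delta/\epsilon^2\big)$ for $\epsilon^2\le L\Delta$.*
3. *If $b'(1)\ne0$, then $\kappa>0$.*
4. *For ED/D² and EXTRA, $\kappa=\frac12-\big(\frac{3\sqrt6}8+o(1)\big)\sqrt{1-\lambda}$ as $\lambda\to1$.*

The eigenvalues other than $1$ of primitive doubly stochastic matrices fill the open unit disk, as positive circulants show. Part 1 thus says that $\kappa=0$ exactly when (3) is stable on all such directed networks. Part 3 also covers the parameterizations of ED/D² and EXTRA in [3], whenever they are $\lambda$-stable.

*Proof.* Part 1 follows from Lemma 1. Part 2 follows from $\gamma(w)=|w|$, Lemma 4 and Proposition 2.

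**Step 1: expansion near $w=1$.** Let $b_1=-b'(1)\ne0$, $e_1=(ac)'(1)$ and $w=1-u$. The roots of $\chi$ are $\sqrt{ac}\,e^{\pm\mathrm i\varphi}$, where

$$2\cos\varphi=\frac{1+ac-b}{\sqrt{ac}}=2-b_1u+O(|u|^2).$$

Therefore

$$\ln\gamma(1-u)=\big|\operatorname{Im}\sqrt{b_1u}\,\big|-\tfrac12e_1\operatorname{Re}u+O(|u|^{3/2}). \tag{14}$$

This is positive at $u=t(1-\mathrm i)$ for small $t>0$, and there $|w|<1$. This proves part 3.

For both ED/D² and EXTRA, $e_1=\sqrt{2b_1}$. Writing $u=x+\mathrm iy$ with $x>0$, we get

$$\ln\gamma(1-u)=\frac{\sqrt{b_1}}2\Big(\frac{|y|}{\operatorname{Re}\sqrt u}-\sqrt2\,x\Big)+O(|u|^{3/2}). \tag{15}$$

Put $g=1-\lambda$, $D_*=(3/2)^{3/2}$ and $\delta=D\sqrt g$, with $D>0$ fixed and $g\to0$.

**Step 2: instability for $D>D_*$.** Take $w=\lambda\cosh(\delta s+\mathrm i\sqrt g)\in\Omega_\delta$, where $\cosh s=1/\lambda$. Then $x\sim\frac32g$ and $|y|\sim\sqrt2Dg^{3/2}$. So (15) is positive for small $g$.

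**Step 3: stability for $D<D_*$.** Let $w=1-x-\mathrm iy$ be any sum in (4). Put

$$G=1-\sum_jt_j\ge g,\qquad\Theta=\sum_jt_j\cosh(\delta s_j)(1-\cos\theta_j).$$

Admissibility gives $\sum_jt_j(\cosh s_j-1)\le G$. We use the inequalities

$$\cosh(\delta s)-1\le\delta^2(\cosh s-1),\qquad\sinh^2v\le2\cosh v\,(\cosh v-1),\qquad\sin^2\theta\le2(1-\cos\theta).$$

With Cauchy–Schwarz, they give

$$x\ge(1-\delta^2)G+\Theta,\qquad y^2\le4\delta^2G\Theta .$$

By the arithmetic–geometric mean inequality, $x^3\ge\frac{27}4(1-\delta^2)^2G^2\Theta$. Hence, throughout $\Omega_\delta$,

$$x>0,\qquad|y|\le\frac{\sqrt2\,D}{(1-\delta^2)D_*}\,x^{3/2}.$$

Since $\operatorname{Re}\sqrt u\ge\sqrt x$, the expression (15) is negative on the part of $\Omega_\delta$ in a fixed neighborhood of $1$, for all small $g$.

Near $-1$, ED/D² is handled by the symmetry $w\mapsto-w$, and EXTRA by $\gamma(-1)=0$. The rest of $\Omega_\delta$ lies within $2\delta$ of a fixed compact subset of $(-1,1)$, on which $\gamma<1$. So $\gamma<1$ on $\Omega_\delta$ for small $g$.

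Steps 2 and 3 give $\delta_*\sim D_*\sqrt g$. Since $D_*/2=3\sqrt6/8$, part 4 follows. ∎

### 4.5 A Concrete Boundary: The Hypercube

The networks of Lemma 7 are large. We now give a separation with $N<r$. Let $N=2^d$, and let $Q$ assign weight $1/(d+1)$ to each vertex of the hypercube and to each of its $d$ neighbors.

**Proposition 4 (Separation with few nodes).** *Let $r=4N+1$, and let $L\Delta/\epsilon^2$ be sufficiently large in terms of the backbone and the network.*

1. *For $W=Q$ and even $d$, ED/D² has $K_W=\Omega(N^{0.07}L\Delta/\epsilon^2)$.*
2. *Suppose $b'(1)\ne0$ and $\gamma<1$ on $[0,1)$, as for ED/D² and EXTRA. There are $t_0,C>0$, depending only on the backbone, such that for $0<t\le t_0$, $g\in\{0,t\}$ and $W=(1-t-g)I+tQ+gJ$,*
$$K_W\ge c_t\,N^{1/2-C\sqrt t}\,L\Delta/\epsilon^2,$$
*where $c_t>0$ is independent of $N$.*
3. *On all these networks, with $t$ fixed, ATC-GT has $K_W=O\big((\log N)^6L\Delta/\epsilon^2\big)$.*

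The choice $g=0$ is the lazy hypercube. The choice $g=t$ is a dense network whose spectral gap is at least $t$ for every $N$.

*Proof.* **Step 1: certificates.** Fix $y\in(0,1)$. For each vertex $i$, with coordinate vector $\mathbf e_i$, define

$$\phi_i=\int_{-\pi/4}^{\pi/4}\exp\big(\mathrm iv(d+1)(Q-\mathrm iy)\big)\,\mathbf e_i\,dv .$$

If $F_l$ flips bit $l$, then

$$e^{\mathrm iv(d+1)Q}=e^{\mathrm iv}\prod_{l=1}^d(\cos v\,I+\mathrm i\sin v\,F_l).$$

At $v=\pm\pi/4$, every entry of this matrix has modulus $N^{-1/2}$. The fundamental theorem of calculus therefore gives

$$\|(Q-\mathrm iy)\phi_i\|_\infty\le\frac2{d+1}N^{-1/2}e^{(d+1)\pi y/4}.$$

The function $yv+\ln\cos v$ is $2$-Lipschitz on $[-\pi/4,\pi/4]$. Restricting to the interval of length $1/(d+1)$ that ends at $\arctan y$, we get

$$\operatorname{Re}\phi_i(i)=\int_{-\pi/4}^{\pi/4}(e^{yv}\cos v)^{d+1}dv\ge\frac{e^{-2}}{d+1}\Big(\frac{e^{y\arctan y}}{\sqrt{1+y^2}}\Big)^{d+1}.$$

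The ratio of the second bound to the first is at least an absolute constant times $N^{E(y)}$, where

$$E(y)=\frac12-\frac1{\ln2}\int_0^y\Big(\frac\pi4-\arctan v\Big)dv\ \ge\ \frac12-\frac{\pi y}{4\ln2}.$$

Now let $W=(1-t-g)I+tQ+gJ$ with $t>0$, $g\ge0$ and $t+g\le1$. Put $w=1-t-g+\mathrm ity$. Since $J(Q-\mathrm iy)=(1-\mathrm iy)J$,

$$\|(W-w)\phi_i\|_\infty\le(t+g)\,\|(Q-\mathrm iy)\phi_i\|_\infty .$$

After scaling, the vectors $\phi_i$ form an $(N,\Gamma)$-certificate for $W$ at $w$, with $\Gamma$ at least an absolute constant times $N^{E(y)}$.

**Step 2: uniform weights.** For ED/D², $\chi(-1,w)=1+3w^2$, so $w=\mathrm i/\sqrt3$ is resonant. The eigenvalues of $Q$ are $(d+1-2j)/(d+1)$ for $0\le j\le d$. They exceed $-1$ and are nonzero for even $d$. Lemma 6 applies with $t=1$, $g=0$ and

$$E(1/\sqrt3)=\frac12-\frac1{\ln2}\Big(\frac\pi{12\sqrt3}+\frac12\ln\frac43\Big)>0.07 .$$

**Step 3: lazy weights.** For $t<1/3$, all eigenvalues of $W$ are positive. So $W$ is invertible and Assumption 1 holds. Stability gives $b=\chi(1,\cdot)>0$ on $[0,1)$, and hence $b_1>0$.

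For $u=t+g-\mathrm ity$, we have $|u|\le3t$ and $|\operatorname{Im}\sqrt u|\ge y\sqrt t/4$. By (14), $\gamma(1-u)>1$ at $y=C_0\sqrt t$, for a suitable constant $C_0$ and all small $t$. At $y=0$ we have $\gamma<1$. So $\gamma(w)=1$ for some $y\in(0,C_0\sqrt t)$ that does not depend on $d$.

For small $t$, this $w$ is close to $1$ but different from it, so $a(w)b(w)\ne0$. Since $\chi(1,w)=b(w)$, the point $w$ is resonant. Lemma 6 gives part 2.

**Step 4: gradient tracking.** In all cases $1-\|W-J\|\ge2t/(d+1)$ and $\ln r=O(d)$. Proposition 3(2) gives part 3. ∎

## 5 Conclusion

At a fixed mixing rate, the tuned noiseless complexity of SUDA–Muon grows as $r^{\kappa+o(1)}$ for small target accuracy. The exponent $\kappa$ is read off from the backbone's characteristic polynomial through (4) and (5). The linear factor in the network term of [1] can therefore always be reduced below $\sqrt r$. It is polylogarithmic for ATC-GT and remains polynomial for ED/D² and EXTRA. In this worst-case sense, the choice of backbone is not modular.

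The hard objectives are built to excite a resonance, so the results do not predict how the backbones rank on a particular training task. We have not determined the exact exponent under the restriction $N\le r$, the sharp dependence of the constants on $1-\lambda$, or the effect of time-varying stepsizes.
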